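# How many strategies survive cyclic imitation? The master equation with equal rates, and its relation to Dyson's disordered chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boltzmann-like equations for cyclic imitation among $S\ge3$ strategies preserve every strategy forever. In a population of $N$ individuals, however, strategies die out. Here the final state of the master equation is examined for equal imitation rates and no spontaneous changes. The Lax invariants of the Volterra lattice give exact martingales for every $N$. For fixed $S$ and initial shares bounded away from zero, precisely $\lfloor S/2\rfloor$ strategies survive with probability tending to one. Each smaller number $k\ge1$ has probability $N^{-(S-2k-1)+o(1)}$. For a uniformly distributed initial configuration, the final shares converge in law to the squared eigenfrequencies of a disordered chain of Dyson's type. For the same initial distribution, $\lfloor S/2\rfloor$ strategies still survive when $S\ll\ln^2N$. When $\ln^2N\ll S\le N^{o(1)}$, asymptotically $\pi^2S/(12\ln^2N)$ further strategies are lost.

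## 1 Introduction

Behavioral changes by pair interactions can be described by a *master equation* for the occupation numbers, or approximately by *Boltzmann-like equations* for the shares of the strategies. Helbing [1] uses the first description for the emergence of a convention among two equivalent strategies. He uses the second for the oscillations of the cyclic imitative process

$$\frac{d}{dt}P(x,t)=\nu P(x,t)\big[P(x-1,t)-P(x+1,t)\big],\qquad x \bmod S. \tag{1}$$

The product of the shares is constant in (1), so no strategy disappears. In a finite population the oscillations must end. One may therefore ask what they leave behind: a single convention or several groups, and groups of which sizes?

Equation (1) is the integrable *Volterra lattice* [2, 3]. Itoh [4] studied random collision models of this type by means of martingales built from products of occupation numbers, and sect. 3 follows his idea. The case $S=3$, which always has one survivor, has been examined in detail [5–7]. Its flat quasi-stationary distribution appears in [5]. For $S=4$, stochastic averaging, simulations and exact results for very small populations are available [8, 9], and two strategies typically remain. The deterministic survival criteria for general $S$ [10, 11] predict full coexistence for (1). Random Lax matrices of the Volterra lattice have been studied in connection with its Gibbs measures [12]. I know of no earlier determination of the final state of the stochastic process for general $S$.

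In the following, the number of survivors is obtained for every $S$, together with the exponent of the probability of every exceptional number (Theorem 4). The sizes of the surviving groups turn out to be squared eigenvalues of a random tridiagonal matrix (Theorems 2 and 3). For a uniform initial distribution this is essentially the matrix of Dyson's *disordered chain* [13]. Its spectral singularity determines how many strategies are lost when $S$ grows with $N$ (Theorem 5).

## 2 The master equation for cyclic imitation

Let $N\ge S\ge3$, and let $n_x$ be the number of individuals with strategy $x\in\mathbb Z/S\mathbb Z$. The only transitions are the imitative processes

$$x+1,\,x+1\ \longleftarrow\ x,\,x+1 .$$

They lead from $n$ to $n^{(x)}:=n-e_x+e_{x+1}$ at rate $\nu n_xn_{x+1}/N$, which corresponds to (1). With time measured in units of $N/\nu$, the generator is

$$Lf=\sum_x r_x\nabla_xf,\qquad r_x:=n_xn_{x+1},\qquad \nabla_xf(n):=f(n^{(x)})-f(n). \tag{2}$$

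We use the abbreviations

$$d:=S-1,\qquad g:=\lfloor S/2\rfloor,\qquad \Pi(n):=\prod_x\frac{n_x}{N}.$$

Let $\Omega$ be the set of the $\binom{N-1}{d}$ configurations with all $n_x\ge1$. A *uniform start* means that $n(0)$ is uniformly distributed on $\Omega$.

The process leaves $\Omega$ at an almost surely finite time $\tau$. At that time we rotate the labels so that the extinct strategy is $0\equiv S$. What remains is the *open chain*

$$m(t):=(n_1,\dots,n_d)(\tau+t),\qquad m_0=m_S=0,$$

whose initial value is called the *exit configuration*. Every jump increases $\sum_x xm_x$, so a final configuration $m(\infty)$ is reached.

A set of strategies is *independent* if it contains no two neighbors. The surviving strategies form an independent set, and their number $K$ satisfies $1\le K\le g$. The case $K=1$ is a common convention. "With high probability" will mean with probability tending to one as $N\to\infty$.

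## 3 Invariants and martingales

For an independent set $U$ put $n^U:=\prod_{x\in U}n_x$, and let

$$I_j(n):=\sum_{U\text{ independent},\ |U|=j}n^U,\qquad I_0:=1.$$

These are the classical Lax invariants of (1). Their mean values are unaffected by the fluctuations.

**Theorem 1.** *For every $N$ and every initial configuration, each $I_j(n(t))$ is a martingale. Consequently*

$$\mathbb E\prod_x\big(1+z\,n_x(\infty)\big)=\sum_{j=0}^g I_j(n(0))\,z^j. \tag{3}$$

*Proof.* A jump changes at most one factor of $n^U$. Hence

$$Ln^U=n^U\sum_{x\in U}(n_{x-1}-n_{x+1})=n^U\!\!\sum_{x\in U,\ x-2\notin U}\!\!n_{x-1}\;-\;n^U\!\!\sum_{x\in U,\ x+2\notin U}\!\!n_{x+1}. \tag{4}$$

Consider a negative term, indexed by $(U,x)$. Moving $x$ to $x+1$ gives an independent set $U'$, and the positive term indexed by $(U',x+1)$ has the same size $n^{U'}n_x=n^Un_{x+1}$. This pairing is a bijection, so $LI_j=0$. In a final configuration, $I_j$ is the $j$-th elementary symmetric function of the occupation numbers. This gives (3). ∎

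As an example, take equal initial shares. Since $\sum_xn_x(\infty)^2=N^2-2I_2(n(\infty))$, two individuals drawn with replacement end up with the same strategy with probability exactly $3/S$.

For the open chain, let $J(m)$ be the symmetric tridiagonal $S\times S$ matrix with zero diagonal and off-diagonal entries $\sqrt{m_1},\dots,\sqrt{m_d}$. Expanding the determinant gives

$$\det(u-J(m))=\sum_j(-1)^jI_j(m)\,u^{S-2j}.$$

The eigenvalues are therefore $\pm\sqrt{\lambda_i}$ with $\lambda_1(m)\ge\dots\ge\lambda_g(m)\ge0$, together with $0$ if $S$ is odd. Moreover, $I_j$ is the $j$-th elementary symmetric function of the $\lambda_i$. In a final configuration, the nonzero $\lambda_i$ are the sizes of the surviving groups.

We shall often use

$$S^{-1}\lambda_jI_{j-1}\le I_j\le S\lambda_jI_{j-1}\qquad(1\le j\le g). \tag{5}$$

The upper bound holds because every set of $j$ indices contains one that is at least $j$. For the lower bound, every set of $j-1$ indices omits one that is at most $j$, so that $jI_j\ge\lambda_jI_{j-1}$.

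## 4 Selforganization of ordered groups

**Theorem 2.** *For a uniform start, $\tau$ is exponentially distributed with rate $S$, and the exit configuration has the law*

$$\mu(m)=\frac{m_1-1}{|\Omega|}\qquad\Big(m_1,\dots,m_d\ge1,\ \sum_xm_x=N\Big). \tag{6}$$

*Let $S$ be fixed, and let $p\in\mathbb R^d$ have the Dirichlet distribution with parameters $(2,1,\dots,1)$. As $N\to\infty$, $m(\infty)/N$ converges in law to the vector with the entries*

$$\lambda_1(p)>\lambda_2(p)>\dots>\lambda_g(p)>0$$

*at the positions $S-1,S-3,\dots,S+1-2g$, and zeros elsewhere.*

*Proof.* Give each point of $\Omega$ the weight one. The inflow into $n\in\Omega$ minus the outflow is then

$$\sum_x\big[(n_x+1)(n_{x+1}-1)-n_xn_{x+1}\big]=-S. \tag{7}$$

Here the inflow term vanishes whenever the preceding configuration lies outside $\Omega$. So the master equation has the solution $e^{-St}/|\Omega|$ on $\Omega$.

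For each of the $S$ choices of the extinct strategy, $m$ is entered from $m+e_0-e_1$ at rate $m_1-1$. Integration over time gives (6). Equivalently, $\mu$ is the law of $(n_0+n_1,n_2,\dots,n_d)$ for uniform $n\in\Omega$. Hence $m(0)/N$ converges in law to $p$.

It remains to treat deterministic data with $m(0)/N\to p$ and all $p_x>0$. By Kurtz's theorem [14], $m(t/N)/N$ converges on bounded time intervals to the solution of

$$\dot p_x=p_x(p_{x-1}-p_{x+1}),\qquad p_0=p_S=0.$$

This flow sorts the eigenvalues, as Moser found [3]. We recall the reason. The sum $p_1+\dots+p_x$ has the derivative $-p_xp_{x+1}$, so $p(t)$ tends to a limit $p^*$ with independent support. The flow conserves the $I_j$ by the computation (4). Therefore the nonzero entries of $p^*$ are the $\lambda_i(p)$. They are positive because $I_g(p)>0$, and distinct because $J(p)$ has simple spectrum. Since $p_x(t)$ is positive and bounded, $p^*_{x-1}\le p^*_{x+1}$ for $1\le x\le d$. Together with $p^*_S=0$, this forces the stated arrangement.

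Finally, we show that the process stays near $p^*$. Let $X:=\{1\le x\le d:p_x^*=0\}$ and $Y:=\sum_{x\in X}m_x$. There is a $\delta>0$ such that $m_{x+1}-m_{x-1}\ge\delta N$ for all $x\in X$ whenever $m/N$ is close to $p^*$. In this neighborhood $LY\le-\delta NY$. Every jump involves a site of $X$, so the total jump rate is at most $NY$. The expected number of jumps before the neighborhood is left is thus at most $Y/\delta$.

Given a small $\eta>0$, choose $T$ so large that at time $T/N$, with high probability, $m/N$ is within $\eta$ of $p^*$ and $Y\le\eta^2\delta N$. The probability of $\eta N$ further jumps is then at most $\eta+o(1)$. ∎

For the five strategies of the example in [1], two groups remain. Their limiting shares are

$$\frac12\Big(1\pm\sqrt{1-4(p_1p_3+p_1p_4+p_2p_4)}\Big).$$

The majority belongs to the strategy just before the one that dies out first.

## 5 Other initial configurations

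A start away from the boundary changes the exit law only by a bounded factor. This holds even for very improbable exit configurations. In this section and in sect. 6.2, $c$ and $C$ denote positive constants that depend only on $S$ and $\varepsilon$.

**Theorem 3.** *Fix $S$ and $\varepsilon>0$. For all large $N$, every initial configuration $n$ with $\Pi(n)\ge\varepsilon$, and every $m$,*

$$c\,\mu(m)\le\mathbb P_n\big(m(0)=m\big)\le C\,\mu(m). \tag{8}$$

By the Markov property, the same comparison holds for all events concerning the open chain. In particular, the positions and the ordering in Theorem 2 occur with high probability for these initial configurations too. Every subsequential limit law of the final shares has a density between $c$ and $C$ with respect to the law in Theorem 2.

*Proof.* **Step 1: Conditioning on coexistence.** Consider the chain on $\Omega$ with the rates

$$\hat r_x:=r_x\frac{\Pi(n^{(x)})}{\Pi(n)}=(n_x-1)(n_{x+1}+1),$$

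and denote its generator by $\hat L$. We have $\sum_x\hat r_x=\sum_xr_x-S$. By (7), the stationary law is $P_0:=\Pi/Z$, where $Z=\sum_\Omega\Pi$ is of order $N^d$. The time reversal is the mirror image of this chain.

Let $h_t(n,n')$ be its transition density with respect to $P_0$. The original process then satisfies

$$\mathbb P_n\big(n(t)=n'\big)=e^{-St}\,\frac{\Pi(n)}{Z}\,h_t(n,n')\qquad(n,n'\in\Omega). \tag{9}$$

Write $\langle\cdot\rangle$ for the mean under $P_0$, and put

$$\mathcal E(f):=\tfrac12\sum_x\langle\hat r_x(\nabla_xf)^2\rangle,\qquad Q(f):=\mathcal E(f)+\langle f^2\rangle.$$

In the variables $\eta_x=n_x-1$, the symmetrized chain has the rates $\frac12\eta_x(2+\eta_{x\pm1})$. Kim and Sau [15, Cor. 1.2] consider the rates $c_{xy}\eta_x(a_y+\eta_y)$ on a finite connected graph with symmetric weights $c_{xy}$. They prove that, if all $a_y\ge1$, the spectral gap for any number of particles is at least that for one particle. Hence $\mathcal E$ has a spectral gap of at least some $\gamma>0$ independent of $N$.

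**Step 2: A Hardy inequality.** Fix $x$ and all coordinates except $i=n_x$ and $l=n_{x+1}$, so that $s=i+l$ is constant. Write $f_i$ for the values of $f$ on this line, and put

$$H:=\sum_{i=1}^{s-1} l^2f_i^2,\qquad G:=\sum_{i=1}^{s-1} il\,f_i^2,\qquad E:=\sum_{i=1}^{s-2}i(i+1)l(l-1)(f_{i+1}-f_i)^2.$$

The sequence $\phi_i:=il(l-1)$ vanishes at $i=0$ and $i=s-1$, and $\phi_i-\phi_{i-1}=l(l+1-2i)$. Summation by parts and the Cauchy–Schwarz inequality give

$$H-2G\le\sum_{i=1}^{s-2}\phi_i(f_i^2-f_{i+1}^2)\le\Big(E\sum_{i=1}^{s-2}l(l-1)(f_i+f_{i+1})^2\Big)^{1/2}\le\sqrt{6EH}.$$

So $H\le4G+6E$. Summing over the lines with their weights, and then over $x$, we obtain

$$\langle\rho f^2\rangle\le CQ(f),\qquad\text{where }\rho:=\sum_x\frac{n_{x+1}}{n_x}.$$

Since $N/S\le\max_xn_x\le\rho^d\min_xn_x$, we have $\Pi^{-1/S^2}\le S\rho$. Therefore

$$\langle\Pi^{-1/S^2}f^2\rangle\le CQ(f). \tag{10}$$

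**Step 3: A Nash inequality.** Identify $\{n\in\mathbb Z^S:\sum_xn_x=N\}$ with $\mathbb Z^d$, using the basis $e_{x+1}-e_x$, $1\le x\le d$. Extend $\Pi$ and $u:=\Pi^2f$ by zero outside $\Omega$.

Along an edge, $\Pi$ changes by at most $1/N$. If $\Pi\ge\Pi'$ are its values at the two ends, then

$$N^2(u-u')^2\le8\Pi^2f^2+2N^2\Pi'^4(f-f')^2 .$$

The last term is absent for an edge leaving $\Omega$. For an edge $\{n,n^{(x)}\}$ inside $\Omega$,

$$N^2\Pi'^4\le N^2\Pi(n)\Pi(n^{(x)})\le\Pi(n)\hat r_x(n).$$

Thus $N^{2-d}\sum|\nabla u|^2\le CQ(f)$. The Nash inequality on $\mathbb Z^d$ [16],

$$\sum u^2\le C\Big(\sum|\nabla u|^2\Big)^{d/(d+2)}\Big(\sum|u|\Big)^{4/(d+2)},$$

now yields $\langle\Pi^3f^2\rangle\le CQ(f)^{d/(d+2)}\langle|f|\rangle^{4/(d+2)}$. Interpolating with (10) by Hölder's inequality gives

$$\langle f^2\rangle\le CQ(f)^{1-\beta}\langle|f|\rangle^{2\beta},\qquad\beta:=\frac{2}{(d+2)(3S^2+1)}.$$

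We follow Nash's argument [16]. For $f_t=h_t(n,\cdot)$, the function $y=e^{-2t}\langle f_t^2\rangle$ obeys $\dot y=-2e^{-2t}Q(f_t)\le-cy^{1/(1-\beta)}$. So $y\le Ct^{-D}$ with $D=(1-\beta)/\beta$. The same holds for the reversed chain. The Chapman–Kolmogorov equation, the Cauchy–Schwarz inequality and the spectral gap then give

$$h_t\le Ct^{-D}\quad(t\le1),\qquad|h_t-1|\le Ce^{-\gamma t}\quad(t\ge1). \tag{11}$$

**Step 4: Short times.** Let $\Pi(n)\ge\varepsilon$, and let $n'\in\Omega$ have a coordinate equal to one. Then $\Pi(n')\le\varepsilon/3$ for large $N$. A direct computation, with $\Pi\le r_x/N^2$, shows

$$\hat L\Pi=-S\Pi+\sum_x\frac{\Pi}{r_x}(n_x-n_{x+1}-1)^2\in[-S,S].$$

The total jump rate is at most $N^2$, and $\Pi$ jumps by at most $1/N$. Consequently

$$\hat Le^{\pm\theta\Pi}\le(S\theta+\theta^2)e^{\pm\theta\Pi}\qquad(0\le\theta\le N).$$

For $t\le1$ take $\theta=\min(N,t^{-1/2})$. The probability that the values of $\Pi$ at the times $0$ and $t/2$ differ by at least $\varepsilon/3$ is then at most $Ce^{-\varepsilon\theta/3}$. This holds for the chain and for its reversal.

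Split the Chapman–Kolmogorov sum at time $t/2$ according to whether $\Pi\le2\varepsilon/3$. Using (11) and $1/P_0\le N^{2S}$, we find

$$h_t(n,n')\le Ce^{-\varepsilon\theta/3}\sup h_{t/2}\le Ce^{-\varepsilon\theta/3}\theta^C\le C.$$

By this bound, (9) and (11), the expected time spent in $n'$ lies between $cN^{-d}$ and $CN^{-d}$. For a uniform start it equals $1/(S|\Omega|)$, which is of the same order. Multiplication by the exit rates proves (8). ∎

## 6 The number of surviving strategies

### 6.1 Stability of the eigenvalues

A group consists of at least one individual. One therefore expects an eigenvalue $\lambda_j\gg1$ to produce a group, even when $\lambda_j$ is too small to be seen in the deterministic limit. We now prove this with the threshold

$$\ell:=1500\,S^8\ln^3N.$$

**Lemma.** *Start the open chain from any $m$ with $\sum_xm_x\le N$, allowing zero entries. If $\lambda_j(m)\ge\ell$, then with probability at least $1-N^{-S}$ one has $I_j(m(\infty))\ge I_j(m)/2$, and hence $K\ge j$.*

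*Proof.* We first show that, for every $1\le i\le g$ and every such starting point,

$$\mathbb E\int_0^\infty\sum_xr_x|\nabla_xI_i|\,dt\le2S^4\ln N\cdot I_i(m). \tag{12}$$

Let $U=\{x_1<\dots<x_i\}$ run over the independent subsets of $\{1,\dots,d\}$ of size $i$, and put

$$M:=\sum_Um^U\!\!\sum_{x\in U,\ x+2\notin U}\!\!m_{x+1},\qquad B:=\sum_Um^U\!\!\sum_{x\in U,\ x+2\in U}\!\!m_{x+1}.$$

By the pairing in the proof of Theorem 1, the integrand of (12) is at most

$$\sum_Um^U\sum_{x\in U}(m_{x-1}+m_{x+1})=2M+2B.$$

To bound the integral of $M$, use $\Psi_1:=\sum_Um^U\sum_{x\in U}x$. The pairing moves one element by one step, so $L\Psi_1=M$. Since $0\le\Psi_1\le S^2I_i$ and $I_i$ is a martingale,

$$\mathbb E\int_0^\infty M\,dt\le S^2I_i(m).$$

To bound the integral of $B$, use

$$\Psi_2:=\sum_Um^U\sum_{s=1}^is\ln m_{x_s},\qquad0\le\Psi_2\le i^2\ln N\cdot I_i,$$

where terms with $m^U=0$ are zero. The function $v\ln v$ is convex, and a jump changes at most one factor of $m^U$. Hence, for $x\in U$ and $m^U>0$,

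$$L(m^U\ln m_x)\ge\ln m_x\cdot Lm^U+m^U(m_{x-1}-m_{x+1}).$$

In $\sum_ss(m_{x_s-1}-m_{x_s+1})$, a site adjacent to two elements of $U$ has the coefficient $(s+1)-s=1$. The negative terms of (4) add up to $M$. It follows that

$$L\Psi_2\ge B-(i^2\ln N+i)M.$$

With $i\le S/2$ this gives $\mathbb E\int_0^\infty B\,dt\le(S^2/4+S^4/2)\ln N\cdot I_i(m)$, and (12) follows.

Now put $q:=\lceil S\ln N\rceil$ and $\delta:=1/(4q)$. Divide the evolution into stages. A stage ends when one of $I_1,\dots,I_j$ has changed by a fraction of at least $\delta$ of its value at the beginning of that stage.

Suppose that $F:=\min_{1\le i\le j}I_i/I_{i-1}$ is at least $\ell/(4S)$ at the beginning of a stage. We have $\nabla_xI_i=\partial_{x+1}I_i-\partial_xI_i$, and both derivatives lie in $[0,I_{i-1}]$. During the stage, the jumps of $I_i$ are therefore at most $2/F\le\delta$ times its initial value. By (12), the martingale $I_i$ divided by its initial value has expected quadratic variation at most $4S^4\ln N/F$ during the stage. By Chebyshev's inequality, the stage ends with probability at most

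$$\frac{4jS^4\ln N}{\delta^2F}\le\frac{512\,S^8\ln^3N}{\ell}<\frac1e .$$

Initially $F\ge\ell/S$ by (5). Each stage multiplies $I_i$ by a factor in $[1-2\delta,1+2\delta]$. By induction, during the first $q$ stages all $I_i$ with $i\le j$ remain within a factor two of $I_i(m)$, and $F\ge\ell/(4S)$ remains true. By the strong Markov property, all $q$ stages end with probability at most $e^{-q}\le N^{-S}$. ∎

### 6.2 A fixed number of strategies

**Theorem 4.** *Fix $S$ and $\varepsilon>0$. Take a uniform start or any initial configuration with $\Pi\ge\varepsilon$. For $1\le k<\lfloor S/2\rfloor$ and all large $N$,*

$$c\,N^{-(S-2k-1)}\le\mathbb P(K=k)\le C\,N^{-(S-2k-1)}(\ln N)^{4S}. \tag{13}$$

*In particular, $K=\lfloor S/2\rfloor$ with high probability, and a common convention has probability $N^{-(S-3)+o(1)}$.*

*Proof.* By Theorem 3 we may assume that the exit configuration $m$ has the law $\mu$. Put $\alpha:=d-2k\ge1$.

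**Upper bound.** The Lemma gives $\mathbb P(K\le k)\le N^{-S}+\mu(\lambda_{k+1}<\ell)$. If $\lambda_{k+1}<\ell$, then $I_j\le CN^k\ell^{j-k}$ for $j\ge k$. The odd sites form an independent set, and so do the even sites. Thus

$$\prod_{x=1}^dm_x\le I_{\lceil d/2\rceil}I_{\lfloor d/2\rfloor}\le CN^{2k}\ell^{\alpha}.$$

On the other hand, $\mu(m)\le CN^{1-d}$, and some coordinate of $m$ is at least $N/d$. Summing over the other coordinates gives

$$\sum_m\mu(m)\prod_xm_x^{-1}\le CN^{-d}(\ln N)^{d-1}.$$

Markov's inequality now yields $\mu(\lambda_{k+1}<\ell)\le C(\ell/N)^{\alpha}(\ln N)^{d-1}$, which suffices.

**Lower bound.** Consider the configurations with $m_3=\dots=m_{\alpha+2}=1$ whose other $2k$ entries are at least $N/(2S)$. There are at least $cN^{2k-1}$ of them, each of probability at least $cN^{1-d}$. Their total probability is at least $cN^{-\alpha}$. It is enough to show that each of them leads to $K=k$ with probability at least $c$. We call an entry equal to one a *single*.

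If $k\ge2$, we first cut the chain. During the first $\lfloor N/(4S)\rfloor$ jumps, the large entries remain at least $N/(4S)$, and the total rate lies between $cN^2$ and $N^2$. Until a single is involved, the jumps involving singles have total rate at most $2N$. Among them, the jump from $\alpha+2$ to $\alpha+3$ has rate at least $N/(4S)$. The probability that this jump is the first to involve a single, and occurs in this period, is at least

$$\sum_{i=1}^{\lfloor N/(4S)\rfloor}\Big(1-\frac CN\Big)^{i-1}\frac1{4SN}\ge c.$$

The chain then splits into two parts that evolve independently. The right part has $2k-2$ entries of order $N$, so its $\lambda_{k-1}$ is at least $cN$ by (5). By the Lemma it leaves at least $k-1$ survivors with high probability, and it cannot leave more.

It remains to show that a chain $(a,b,1,\dots,1)$ with $a,b\ge\delta N$, for fixed $\delta>0$, leaves one survivor with probability bounded below. This also covers $k=1$. Without singles there is always one survivor. Otherwise we use a time change known from chase-escape processes [17].

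Put $h:=\lfloor b/2\rfloor$, and call a jump *bad* if it starts from a site $x\ge3$. Until a bad jump occurs or $m_3$ reaches $h$, we have $m_2\ge b/2$. Divide all rates by $m_2$, which does not alter the sequence of jumps. Then $m_1$ is a pure death process and $m_3$ is an independent pure birth process, each with rate one per individual. They are interrupted by a bad jump at a rate of at most $2Sm_3/b$.

For the uninterrupted processes, let $T$ be the time at which $m_3$ reaches $h$. It is a sum of independent exponential variables with the rates $1,\dots,h-1$, so it is distributed as the maximum of $h-1$ standard exponential variables. The extinction time of $m_1$ is the maximum of $a$ further such variables. Therefore

$$\mathbb P\big(m_1(T)=0\big)=\frac{h-1}{a+h-1}\ge\frac\delta3 .$$

The integral $R$ of the bad rate up to time $T$ has mean at most $2S(h-1)/b\le S$. By Markov's inequality,

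$$\mathbb E\big[e^{-R};\ m_1(T)=0\big]\ge\frac\delta6\,e^{-6S/\delta}.$$

With at least this probability, the chain reaches $(0,b',h,1,\dots,1)$ with $b',h\ge\delta N/3$. This is the same situation with one single fewer. Induction completes the proof. ∎

As an example, a common convention has probability $N^{-1+o(1)}$ for four strategies and $N^{-2+o(1)}$ for five. More generally, the probability of $K<\lfloor S/2\rfloor$ is $N^{-1+o(1)}$ for every even $S\ge4$, and $N^{-2+o(1)}$ for every odd $S\ge5$.

### 6.3 Many strategies and the Dyson singularity

Let $\xi_0,\xi_1,\dots$ be independent standard exponential variables. Dyson's chain [13] is described by the matrices $J(\xi_1,\dots,\xi_{b-1})$ of size $b$. Let $X_b$ be the number of eigenvalues of this matrix in $(-\omega,\omega)$. We use the following result of Dyson, in the form proved by Kotowski and Virág [18, Thm. 1.1 and Prop. 2.1]:

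$$\varrho(\omega):=\lim_{b\to\infty}\frac{\mathbb EX_b}{b}\sim\frac{\operatorname{Var}(\ln\sqrt{\xi_1})}{\ln^2\omega}=\frac{\pi^2}{24\ln^2\omega}\qquad(\omega\to0). \tag{14}$$

A long chain thus has many eigenvalues that correspond to less than one individual.

**Theorem 5.** *Take a uniform start, and let $N\to\infty$ with $S=S(N)\ge3$ and $\ln S=o(\ln N)$.*

*(a) If $S/\ln^2N\to0$, then $K=\lfloor S/2\rfloor$ with high probability.*

*(b) If $S/\ln^2N\to\infty$, then*

$$\big(\lfloor S/2\rfloor-K\big)\frac{\ln^2N}{S}\longrightarrow\frac{\pi^2}{12}\qquad\text{in probability}. \tag{15}$$

*Proof.* Note that $\ell=N^{o(1)}$. We first couple the exit configuration $m$ with $\xi=(\xi_1,\dots,\xi_d)$.

Let $\Sigma:=\xi_0+\dots+\xi_d$. The numbers $\xi_x/\Sigma$ are the spacings of $d$ independent uniform points in $[0,1]$. Map these points by $u\mapsto\lceil(N-1)u\rceil$. Conditioned on being distinct, the images cut $N$ into a uniform element of $\Omega$. With high probability, all spacings exceed $N^{-1/2}$. So there is a coupling with a uniform $n\in\Omega$ such that, with high probability,

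$$n_x=\big(1+O(N^{-1/2})\big)N\xi_x/\Sigma\qquad\text{for all }x.$$

Put $m=(n_0+n_1,n_2,\dots,n_d)$. With high probability we also have $(\xi_0+\xi_1)/\xi_1\le\ln N$, and then

$$\frac12\le\frac{I_j(m)}{(N/\Sigma)^jI_j(\xi)}\le2\ln N\qquad\text{for all }j.$$

By (5), for every $\eta>0$, with high probability

$$N^{1-\eta}\le\frac{\lambda_j(m)}{\lambda_j(\xi)}\le N^{1+\eta}\qquad\text{for all }j. \tag{16}$$

**(a)** Order the rows and columns of $J(\xi)$ by parity. This shows that $\sqrt{\lambda_g(\xi)}$ is at least the smallest singular value of the $g\times g$ bidiagonal matrix $W$ with $W_{ii}=\sqrt{\xi_{2i-1}}$ and $W_{i+1,i}=\sqrt{\xi_{2i}}$. The nonzero entries of its inverse satisfy

$$\big|(W^{-1})_{ki}\big|^2=\frac1{\xi_{2k-1}}\prod_{s=i}^{k-1}\frac{\xi_{2s}}{\xi_{2s-1}}\qquad(k\ge i).$$

The variables $\ln(\xi_{2s}/\xi_{2s-1})$ are independent and centered, with finite variance. By Kolmogorov's maximal inequality, the logarithms of all these products are simultaneously $O(\sqrt S)=o(\ln N)$ in probability. Also $\max_x\xi_x^{-1}=O(S)$ in probability. Hence $\lambda_g(\xi)\ge N^{-1/4}$ with high probability. Now (16) gives $\lambda_g(m)\ge\ell$, and the Lemma applies.

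**(b)** Fix $a>0$, and put $\omega=N^{-a/2}$ and $\varrho=\varrho(\omega)$. Then $S\varrho\to\infty$. We claim that

$$X_S/(S\varrho)\to1\qquad\text{in probability}. \tag{17}$$

Cutting one bond of the chain is a perturbation of rank two, so it changes the count by at most two. Thus $\mathbb EX_b$ is additive in $b$ up to an error of two, which implies $|\mathbb EX_b-b\varrho|\le2$. Fix a positive integer $s$ and take $b=\lceil s/\varrho\rceil$, so that $|\mathbb EX_b-s|\le3$.

The second moment of $X_b$ is bounded independently of $N$. To see this, build up the chain site by site. By interlacing, each new site changes the count by at most one. Whenever the count of the current piece reaches $A:=2s+8$, cut the next bond and begin a new piece. The pieces are independent and identically distributed. A piece has length at most $b$ with probability at most $\mathbb P(X_b\ge A-2)\le1/2$. So the number $R$ of pieces completed within $b$ sites satisfies $\mathbb P(R\ge i)\le2^{-i}$, and $X_b\le(A+2)(R+1)$.

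Now cut the chain of size $S$ into $\lfloor S/b\rfloor\to\infty$ independent blocks of size $b$ and a remainder, whose mean count is at most $s+3$. By Chebyshev's inequality, $|X_S-sS/b|\le6S/b$ with high probability. Since $s$ is arbitrary, (17) follows.

Put $V:=\pi^2S/(12\ln^2N)$. The eigenvalues of $J$ come in pairs, apart from at most one zero. By (14) and (17), the number of $\lambda_j(\xi)$ below $N^{-a}$ is therefore $(1+o(1))V/a^2$ in probability. Define

$$i:=\#\{j:\lambda_j(m)\ge\ell\},\qquad v:=\#\{j:\ell^{-2}\le\lambda_j(m)<\ell\}.$$

Using (16) with values of $a$ close to one, we obtain $(g-i)/V\to1$ and $v/V\to0$ in probability. It suffices to show that $i\le K\le i+2v$ with high probability.

Condition on $m$. By the Lemma, $K\ge i$ and $I_i(m(\infty))\ge I_i(m)/2$, except with probability at most $N^{-S}$. Put $j:=i+2v+1$. If $j>g$, nothing remains to be shown. Otherwise (5) gives

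$$I_j(m)\le S^{2v+1}\,\ell^{\,v}\,\ell^{-2(v+1)}\,I_i(m).$$

If $K\ge j$, the final configuration has $\lambda_j\ge1$, and (5) gives

$$I_j(m(\infty))\ge S^{-(2v+1)}I_i(m(\infty)).$$

Since $I_j$ is a martingale, Markov's inequality yields

$$\mathbb P(K\ge j\mid m)\le N^{-S}+2S^{4v+2}\ell^{-v-2}\le N^{-S}+2/\ell\longrightarrow0 .$$

This proves (15). ∎

## 7 Summary and Conclusions

The final state of cyclic imitation has been examined for equal rates and no spontaneous changes. For fixed $S\ge4$ and initial shares bounded away from zero, a large population very probably does not reach a common convention. It splits into $\lfloor S/2\rfloor$ groups, which occupy every second strategy and are ordered by size. The probability of each smaller number of groups has been found up to a power of $\ln N$.

For a uniform start, the limiting group sizes are the squared eigenvalues of an explicit random tridiagonal matrix. In the range $\ln^2N\ll S\le N^{o(1)}$, Dyson's singularity causes the additional loss (15).

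For prescribed initial shares, the law of the group sizes has been determined only up to bounded factors, and its convergence has not been proved. The exact logarithmic factor in (13) and the crossover at $S$ of order $\ln^2N$ also remain open.
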